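# A Short Proof of the Cross-Validation Expansion for Kernel Regression with Short-Range Correlated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

For Nadaraya-Watson regression on an equally spaced design, De Brabanter et al. (2011) state that correlation shifts the expected cross-validation score, to first order, by a multiple of $K(0)$. We give a short proof that treats one residual at a time and uses only dominated convergence and a tail bound. Absolutely summable autocovariances, continuity of $K$ at zero and $nh\to\infty$ replace their decay, Lipschitz and bandwidth conditions.

With the denominators of the smoother set to $nh-K(0)$, as in their proof, we obtain their formula for every kernel they admit. With the exact denominators, the sum of the kernel over the design grid takes the place of $nh-K(0)$, provided this sum is at least of order $nh$. This holds away from the boundary, and for the full score if $K\ge0$. The two formulas agree for continuous kernels that have a decreasing integrable majorant, or that are nonnegative and vanish at zero. An example shows that they can disagree under the original conditions.

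**Keywords:** nonparametric regression, correlated errors, cross-validation, bimodal kernel, dominated convergence

## 1. Introduction

A kernel smoother recovers a mean function without a parametric model, but it needs a bandwidth, which is often chosen by cross-validation. Consider observations

$$Y_i=m(x_i)+e_i,\qquad x_i=i/n,\qquad i=1,\dots,n, \tag{1}$$

with errors of the following kind.

**Definition 1 (Short-Range Errors)** *The errors are short-range if $\mathbf E[e_i]=0$ and $\mathbf E[e_ie_{i+k}]=\gamma_{|k|}$, where $\gamma_0,\gamma_1,\dots$ is a fixed, absolutely summable sequence. We write $\sigma^2=\gamma_0$ and $\Gamma=\sum_{k\ge1}\gamma_k$.*

The effect of correlation on cross-validation was analysed by Altman (1990), Hart (1991) and Chu & Marron (1991). Kim et al. (2009) countered it with bimodal kernels. The main result of De Brabanter et al. (2011), their Theorem 3, explains this remedy for the Nadaraya-Watson (NW) smoother: the leading correlation term in the expected score is proportional to $K(0)\Gamma$. We call it the *original theorem*. Random designs were studied later by De Brabanter et al. (2018) and Liu & Kong (2025).

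The purpose of this paper is to simplify the proof of the original theorem. The correlation term of a single residual is a ratio of two sums, and each sum can be evaluated in one line. The argument also shows that one approximation in the original proof can fail, and it determines when.

The tools are classical. The opening identity is the termwise form of Lemma 2 of De Brabanter et al. (2011), and we derive it again; see Rabinowicz & Rosset (2019) for general linear predictors. Termwise limits of weighted autocovariance sums are familiar from spectral estimation (Anderson, 1971). The tail bound is a discrete form of the one in Bochner's lemma (Parzen, 1962, Theorem 1A). The majorant condition is a standard criterion for direct Riemann integrability (Feller, 1971). The example is in the spirit of the counterexample to Poisson summation by Katznelson (1967). None of these results is assumed in the proofs.

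## 2. Problems With the Denominator

Let $K$ be a symmetric kernel and $h=h_n$ a bandwidth. Put $N=nh$ and $K_k=K(k/N)$, and let $L_i=\{k\ne0:1\le i+k\le n\}$ be the set of lags available at $x_i$. Define

$$D_i=\sum_{k\in L_i}K_k,\qquad C_i=\sum_{k\in L_i}K_k\gamma_{|k|}.$$

The leave-one-out NW smoother and its cross-validation score are

$$\hat m_n^{(-i)}(x_i)=\frac1{D_i}\sum_{k\in L_i}K_kY_{i+k},\qquad \mathrm{LCV}(h)=\frac1n\sum_{i=1}^n\big(Y_i-\hat m_n^{(-i)}(x_i)\big)^2. \tag{2}$$

The original theorem assumes $\gamma_k\sim k^{-a}$ with $a>2$, $h\to0$, $nh^2\to\infty$, and three conditions on the kernel:

- (C1) Lipschitz continuity at zero;
- (C2) boundedness, integrability, $\int K=1$, and $uK(u)\to0$ as $|u|\to\infty$;
- (C3) symmetry and an integrable Fourier transform.

It concludes that, with boundary effects ignored,

$$\mathbf E[\mathrm{LCV}(h)]=\frac1n\sum_{i=1}^n\mathbf E\big(m(x_i)-\hat m_n^{(-i)}(x_i)\big)^2+\sigma^2-\frac{4K(0)\Gamma}{nh-K(0)}+o\Big(\frac1{nh}\Big). \tag{3}$$

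The exact value of the last two terms together is (Step 1 of Appendix A)

$$-\frac2n\sum_{i=1}^n\frac{C_i}{D_i}. \tag{4}$$

The meaning of ignoring boundary effects is not specified there, so we treat two readings. In the *nominal reading*, every $D_i$ in (4) is replaced by $nh-K(0)$, as is done in the original proof. In the *exact reading*, the true denominators are kept and points near the ends are discarded.

**Definition 2 (Away From the Boundary)** *An expansion such as (3) holds away from the boundary if, for each fixed $\delta\in(0,1/2)$, it holds with the averages on both sides replaced by their $i$th summands, uniformly over $\delta\le x_i\le1-\delta$.*

Such an expansion then also holds for the averages over these points.

The original proof justifies the replacement by Parzen's consistency theorem for density estimators. That theorem concerns random samples. Here $D_i/N$ is a deterministic Riemann sum over a growing interval, and Section 3.3 shows that it need not tend to one.

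## 3. A Termwise Approach to Cross-Validation with Correlated Errors

We first expand the score with the exact denominators, and then recover (3).

### 3.1 Exact Denominator

Let

$$S=\sum_{0<|k|\le n}K\Big(\frac{k}{nh}\Big).$$

**Theorem 3** *Let (1) hold with short-range errors, and let $h\to0$ and $nh\to\infty$. Suppose that*

- *(A1) $K$ is symmetric, bounded and continuous at zero, and $uK(u)\to0$ as $|u|\to\infty$;*
- *(A2) $\liminf_{n\to\infty}|S|/(nh)>0$.*

*Then, away from the boundary,*

$$\mathbf E[\mathrm{LCV}(h)]=\frac1n\sum_{i=1}^n\mathbf E\big(m(x_i)-\hat m_n^{(-i)}(x_i)\big)^2+\sigma^2-\frac{4K(0)\Gamma}{S}+o\Big(\frac1{nh}\Big). \tag{5}$$

*If $K\ge0$, then (5) also holds for the full score, boundary points included.*

Proof: see Appendix A. ■

Condition (A2) keeps the smoother from dividing by a degenerate sum. It is automatic when $K$ is an almost everywhere continuous probability density (Appendix B).

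### 3.2 Nominal Denominator

**Corollary 4** *Let (1) hold with short-range errors, let $h\to0$ and $nh\to\infty$, and let $K$ be integrable with $\int K=1$ and satisfy (A1). All of this follows from the assumptions of the original theorem.*

*(i) In the nominal reading, (3) holds with no further condition.*

*(ii) With the exact denominators, (3) holds away from the boundary if $K$ is almost everywhere continuous and either*

- *(a) $|K(u)|\le\psi(|u|)$ for some nonincreasing integrable $\psi$ on $[0,\infty)$, or*
- *(b) $K\ge0$ and $K(0)\Gamma=0$.*

*In either case it also holds for the full score when $K\ge0$.*

*(iii) With the exact denominators and $K(0)\Gamma\ne0$, Equation (3) holds away from the boundary if and only if $S/(nh)\to1$.*

Proof: see Appendix B. ■

By Fourier inversion, a kernel satisfying (C2) and (C3) agrees almost everywhere with a continuous function. For such kernels, the continuity requirement in (ii) only excludes alterations on a null set.

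Case (a) covers kernels with tails $O(|u|^{-1-\varepsilon})$ for some $\varepsilon>0$. These include the Gaussian and Epanechnikov kernels and all the bimodal kernels used by De Brabanter et al. (2011). Case (b) gives their central conclusion, that $K(0)=0$ removes the leading correlation term, for every continuous nonnegative kernel they admit.

**Remark 5** *The original proof first makes the denominators equal by appeal to density estimation. It then regroups a double sum by lags, and encloses the result between Lipschitz bounds, with a truncation and a case distinction for the lower bound. Working with one residual removes all three stages. The Fourier condition, the rate $nh^2\to\infty$, the Lipschitz condition and the decay rate of $\gamma_k$ served only those stages, which is why they disappear.*

### 3.3 Drawback of the Nominal Denominator

In the exact reading, the original theorem is false without an additional condition. The passage from (5) to (3) therefore cannot be made unconditional.

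**Proposition 6** *There is a continuous kernel $K\ge0$ satisfying (C1)–(C3) with the following property. For $h=n^{-1/5}$, $\gamma_0=3$ and $\gamma_k=k^{-3}$ $(k\ge1)$, Equation (3) with the exact denominators fails, both away from the boundary and for the full score.*

Proof: see Appendix C. ■

The kernel has thin spikes in its tails, which carry little area but lie on the design grid. Expansion (5) remains valid for it. The example plays no part in the proofs of Theorem 3 and Corollary 4.

## 4. Conclusion

For short-range errors on an equally spaced design, the correlation term in the expected cross-validation score can be read off from a single residual. This proves the original theorem in its nominal reading under weaker assumptions. Under (A1) and (A2), it also gives the expansion with exact denominators, away from the boundary in general and for the full score when $K\ge0$. When $K(0)\Gamma\neq0$, the two expansions agree precisely when $S\sim nh$.

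## Appendix A. Proof of Theorem 3

*Step 1: one residual.* Square $Y_i-\hat m_n^{(-i)}(x_i)=\big(m(x_i)-\hat m_n^{(-i)}(x_i)\big)+e_i$ and take expectations. Since $\mathbf E[e_i]=0$ and $\mathbf E[e_iY_{i+k}]=\gamma_{|k|}$, whenever $D_i\ne0$ we get

$$\mathbf E\big(Y_i-\hat m_n^{(-i)}(x_i)\big)^2=\mathbf E\big(m(x_i)-\hat m_n^{(-i)}(x_i)\big)^2+\sigma^2-\frac{2C_i}{D_i}. \tag{6}$$

Now fix $\delta$ and take any sequence $i=i_n$ with $\delta\le x_i\le1-\delta$. Limits valid along every such sequence are uniform. The set $L_i$ contains all $k$ with $0<|k|<\delta n$.

*Step 2: the numerator.* Each fixed $k\ne0$ eventually lies in $L_i$, and $K_k\to K(0)$. The terms of $C_i$ are dominated by the summable sequence $|\gamma_{|k|}|\sup|K|$. Hence

$$C_i\to2K(0)\Gamma. \tag{7}$$

*Step 3: the denominator.* The difference $S-D_i$ has at most $2n$ terms $K(u)$, each with $|u|\ge\delta/h$. Hence

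$$|S-D_i|\le2n\cdot\frac h\delta\sup_{|u|\ge\delta/h}|uK(u)|=o(N). \tag{8}$$

By (A2), $D_i=S(1+o(1))$ and $1/S=O(1/N)$. Together with (7), this gives

$$r_i:=N\Big(\frac{2C_i}{D_i}-\frac{4K(0)\Gamma}{S}\Big)\to0.$$

In view of (6), this is (5) away from the boundary.

*The full score.* Let $K\ge0$. For every $i$, the set $L_i$ contains all lags $0<|k|<n/2$ of at least one sign. The tail bound in (8), with $\delta=1/2$, therefore gives

$$2D_i\ge\sum_{0<|k|<n/2}K_k=S-o(N).$$

The $C_i$ are uniformly bounded, so $|r_i|\le M$ for all $i$ and all large $n$, with $M$ independent of $\delta$. At most $2\delta n+1$ design points lie outside $[\delta,1-\delta]$. Thus $\limsup n^{-1}\sum_i|r_i|\le2\delta M$, and $\delta$ is arbitrary. ■

## Appendix B. Proof of Corollary 4

Note that (6), (7) and (8) did not use (A2).

(i) The $C_i$ are uniformly bounded, and (7) holds uniformly on every $[\delta,1-\delta]$. So $n^{-1}\sum_iC_i\to2K(0)\Gamma$. Multiply by $-2/(N-K(0))$.

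(ii) By symmetry,

$$\frac SN=2\int_0^{1/h}K\Big(\frac{\lceil Nu\rceil}{N}\Big)\,du,$$

and the integrand tends to $K(u)$ for almost every $u>0$. Under (a) it is dominated by $\psi(u)$, so $S/N\to\int K=1$. If $K\ge0$, Fatou's lemma gives $\liminf S/N\ge1$. Thus (A2) holds in both cases, and Theorem 3 applies. The correlation terms of (3) and (5) differ by $o(1/N)$ under (a), and both vanish under (b).

(iii) If $S/N\to1$, then (A2) holds and (5) gives (3). Conversely, (3) and (6) give $NC_i/D_i\to2K(0)\Gamma\ne0$ away from the boundary. Then $D_i/N\to1$ by (7), and $S/N\to1$ by (8). ■

## Appendix C. Proof of Proposition 6

Since $2\sum_{k\ge1}k^{-3}<3$, the matrices $(\gamma_{|i-j|})$ are strictly diagonally dominant, hence positive definite. So a stationary Gaussian sequence with these autocovariances exists. Also $nh^2=n^{3/5}\to\infty$.

*The kernel.* Let $\Lambda(u)=\max(1-|u|,0)$ and $T(u)=\Lambda(u-2)+\Lambda(u+2)$. For $j\ge1$ put

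$$T_j(u)=\frac{T(3^{-j}u)}{j\,3^{j}},\qquad G_j(u)=T_j(u)\cos^{2p_j}(3^{8j}\pi u).$$

Here the positive integer $p_j$ is chosen so large that $\int G_j\le2^{-j}$, which is possible by dominated convergence. Let $G=\Lambda+\sum_jG_j$ and $K=G/\int G$, noting that $1\le\int G\le2$.

*The conditions.* The function $T_j$ is supported on $3^j\le|u|\le3^{j+1}$, with $\int T_j=2/j$ and $|uT_j(u)|\le3/j$. Near zero, $G=\Lambda$. Hence $K$ is continuous, symmetric and nonnegative, has $K(0)>0$, and satisfies (C1) and (C2).

For (C3), write $\mathcal F$ for the Fourier transform. Both $\mathcal F\Lambda(t)=4t^{-2}\sin^2(t/2)$ and $\mathcal FT(t)=2\cos(2t)\,\mathcal F\Lambda(t)$ are integrable. By the binomial theorem, a power of a cosine is a convex combination of complex exponentials. So $\mathcal FG_j$ is a convex combination of translates of $\mathcal FT_j$, and

$$\|\mathcal FG_j\|_1\le\|\mathcal FT_j\|_1=\frac{\|\mathcal FT\|_1}{j\,3^j}.$$

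These bounds are summable and $\sum_jG_j$ converges in $L^1$, which proves (C3).

*The grid sum.* Take $n=3^{5q}$ for a positive integer $q$. Then $N=3^{4q}$, and the grid $\{k/N:|k|\le n\}$ spans $[-3^q,3^q]$. For $q/2\le j<q$, this interval contains the support of $T_j$. For the same $j$ we have $G_j=T_j$ on the grid, because $N$ divides $3^{8j}$.

The functions $\Lambda$ and $T_j$ are piecewise linear with integer breakpoints, so the trapezoidal rule on this grid integrates them exactly. Omitting $k=0$ and dropping the other, nonnegative, terms of $G$ gives

$$\frac SN\ge\frac12\Big(1-\frac1N+\sum_{q/2\le j<q}\frac2j\Big)\longrightarrow\frac12+\log2>1\qquad(q\to\infty).$$

Since $K$ is a continuous density, Theorem 3 applies, both away from the boundary and to the full score. As $K(0)\Gamma>0$, the correlation terms of (3) and (5) differ by at least a positive multiple of $1/N$ for all large $q$. Hence (3) fails. ■
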